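# PROPER DISTRIBUTION FUNCTION ESTIMATION WITH HIGHER-ORDER BIAS NEAR ENDPOINTS OF UNKNOWN EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a distribution function on the known support $[0,1]$ by conditioning the empirical distribution function on a few local moments. The estimate is a distribution function for every sample. Suppose that the density at $1-t$ is $t^{\alpha-1}$ times a positive factor of smoothness $\beta$, where $\alpha>0$ is unknown, and that enough moments are used. If $h\to0$ and $nh^\alpha\to\infty$, then at $1-ch$, $0<c<1$, the bias is $O(h^{\alpha+\beta})$, and the variance is asymptotically an explicit fraction, less than one, of the empirical variance. Over Hölder classes in which $\alpha$ ranges over an interval, no estimator improves both orders. No linear estimator can reduce the variance and have vanishing relative bias for all $\alpha$.

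*2020 Mathematics Subject Classification.* 62G05, 62G20.

*Key words and phrases.* Boundary effects, bias reduction, distribution function, Rao–Blackwell estimator.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with distribution function $F$ and density $f$ on $[0,1]$. The kernel estimator of Nadaraya [19] is
$$F_n(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\tag{1.1}$$
where $h$ is a bandwidth and $K$ is the distribution function of a symmetric density $k$ on $[-1,1]$. For $F\in C^2[0,1]$, its bias at an interior point is $O(h^2)$. Its variance there falls below the empirical variance $F(x)(1-F(x))/n$ by a term of order $hf(x)/n$ (Azzalini [2]). At a boundary point $x=1-ch$, the bias is in general of order $h$.

Almi and Sayah [1] propose two corrections. For $F$ twice continuously differentiable and $f(1)\ne0$, their Theorem 2.2 gives a reflection estimator $\hat F_n$ with
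$$Bias(\hat F_n(x))=O(h^2),\qquad Var(\hat F_n(x))=\frac{F(x)(1-F(x))}{n}+\frac hnf(1)\Omega(c)+o\Big(\frac hn\Big).\tag{1.2}$$
We take this as our reference. Their Theorem 2.1 has the same form, but its proof omits from $Ef_n^{(1)}(x)$ a term equal to $-f(1)k(c)/h$ for the Epanechnikov kernel.

A bias of order $h^2$ is also obtained by generalized reflection (Koláček and Karunamuni [14]), by boundary kernels (Tenreiro [23, 24], Zhang et al. [26]) and by Poisson smoothing (Lyu et al. [18]). Tenreiro's estimators can be chosen *proper*, that is, they are themselves distribution functions. Higher orders are known too. Janssen et al. [13] reach $h^4$ in the interior with a variable bandwidth. The local polynomial estimator of Cattaneo et al. [7] reaches any order at the boundary, but need not be monotone.

The boundary expansions in these works require $F$ to be smooth up to the endpoint. This excludes poles of $f$, and zeros such as $f(x)\sim(1-x)^{1/2}$.

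In this paper we give a proper estimator that has bias of arbitrarily high order, given enough smoothness, and reduces the variance. It does so when $f$ has a positive limit, a zero or a pole of unknown power type at the endpoint. Under the assumptions of (1.2), its bias is $o(h^2)$ and its variance constant is negative for $0<c<1$.

The construction draws on several known ideas. Conditioning on a sufficient statistic is the Rao–Blackwell method [4]. Local moments and local exponential families are used for densities by Papkov and Scott [20] and Loader [16]. Fitting a power law to a tail goes back to Hill [12] and Weissman [25], and Feuerverger and Hall [10] add correction terms. Our task is to control the conditioned estimator when the local model is false, with no restriction linking the sample size to the size of the model error.

Section 2 contains the estimator, its bias and variance, and a matching lower bound. Section 3 compares it with linear estimators, and Section 4 concludes.

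## 2. ASSUMPTIONS AND MAIN RESULTS

Fix an integer $m\ge0$. We treat the right half of $[0,1]$, the left half being symmetric, and write
$$f(1-t)=t^{\alpha-1}e^{u(t)},\qquad \alpha>0.\tag{2.1}$$
Each result specifies which of the following assumptions it needs. In both, $\beta>0$.

- $A_1$: (2.1) holds near $0$, and $u(t)=P(t)+bt^\beta+o(t^\beta)$ as $t\to0$, where $b\in\mathbb R$ and $P$ is a polynomial of degree at most $m$.
- $A_2$: $\beta\le m+1$, and (2.1) holds on $]0,1/2]$. With $k=\lceil\beta\rceil-1$, we have there $|u^{(j)}|\le L$ for $1\le j\le k$, and $|u^{(k)}(s)-u^{(k)}(t)|\le L|s-t|^{\beta-k}$.

**Remark 2.1.** For $m\geq1$, the assumptions of (1.2) imply $A_1$ with $\alpha=\beta=1$ and $b=0$. Every Beta density satisfies $A_1$ and $A_2$ with $\beta=m+1$.

### 2.1. Conditional Moment Estimator

Let $0<h\le1/6$ and $J=\lfloor1/(2h)\rfloor$. Put $t_j=jh$ for $0\le j<J$, and $t_J=1/2$. The *right cells* are the intervals $]1-t_{j+1},1-t_j[$, and the *left cells* are their mirror images. All have length in $[h,2h[$.

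For a right cell $I$ containing $N_I\ge1$ observations, compute
$$S_I=\sum_{X_i\in I}\big(\log(1-X_i),X_i,\dots,X_i^m\big).$$
For a left cell, use $\log X_i$ instead of $\log(1-X_i)$. Consider $N_I$ independent uniform points in $I$. Let $Q_I$ be the conditional law of the first point, given that the same statistic computed from these points equals $S_I$. We define
$$F_n^*(x)=\sum_I\frac{N_I}{n}\,Q_I([0,x]).\tag{2.2}$$
The estimator depends only on the data, $h$ and $m$. Since the data have a density, the version chosen for $Q_I$ is almost surely immaterial.

For $m=0$, suppose that the last cell contains $N\ge2$ observations, and let $S=\sum\log(h/(1-X_i))$ over that cell. Then
$$F_n^*(1-ch)=1-\frac Nn\Big(1-\frac{\log(1/c)}{S}\Big)_+^{N-1}.$$
The last factor is the classical unbiased estimator of an exponential tail [3]. For general $m$ and large $N$, the density of $Q_I$ is the ratio of Fourier integrals (2.10) below.

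We now fix notation for a right cell $I$. Write its points as $1-|I|(\nu+y)$, $0<y<1$. For the boundary cell $\nu=0$, and for the other cells $\nu\ge1$. Let $x$ correspond to $y=c\in\,]0,1]$, and let $1_c$ be the indicator of $]0,c[$. Put
$$p=\mathbb P(X_1\in I),\qquad \mathcal E_\nu=\mathrm{span}\{1,y,\dots,y^m,\log(\nu+y)\}.$$
Given $N=N_I$, the rescaled observations $Y_1,\dots,Y_N$ in $I$ are independent, with a density $g$ and distribution function $G$. If $A$ counts the observations to the right of $I$, and $T_N=Q_I(]x,1])$, then
$$n(1-F_n^*(x))=A+NT_N,\qquad Bias(F_n^*(x))=\frac{E(ND_N)}n,\tag{2.3}$$
where $D_N=G(c)-E(T_N\mid N)$.

**Theorem 2.1.** *For every sample, $F_n^*$ is a distribution function with $F_n^*(0)=0$ and $F_n^*(1)=1$. Suppose that, on a right cell $I$, $\log g$ is within uniform distance $\varepsilon$ of an element of $\mathcal E_\nu$. Then, for every $n$ and every $x\in I$,*
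$$|Bias(F_n^*(x))|\le p\,\varepsilon.\tag{2.4}$$
*If $\varepsilon=0$, then also $Var(F_n^*(x))\le F(x)(1-F(x))/n$. Under $A_2$, (2.4) holds on every right cell with $\varepsilon=Lh^\beta$.*

*Proof.* The estimator is a mixture of probability laws on $]0,1[$, which gives the first assertion.

Write $g\propto\bar ge^r$, where $|r|\le\varepsilon$ and $\bar g$ is a probability density with $\log\bar g\in\mathcal E_\nu$. Bars denote quantities computed under $\bar g$. Fix $N\ge1$. The joint density $\prod\bar g(Y_i)$ is a function of $S_I$. So the conditional law of the sample given $S_I$ is the same under $\bar g$ as under the uniform law, and by symmetry
$$T_N=\bar E(G_N\mid S_I),\qquad G_N=\frac1N\sum_{i=1}^N1_c(Y_i).\tag{2.5}$$
Let $T$ be either $T_N$ or $G_N$. Hoeffding's lemma and the conditional Jensen inequality give
$$\log\bar Ee^{\lambda(T-\bar G(c))}\le\frac{\lambda^2}{8N},\qquad\lambda\in\mathbb R.$$
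If $Var_s$ denotes variance under the density proportional to $\bar ge^{sr}$, the Kullback–Leibler divergence satisfies
$$KL(g,\bar g)=\int_0^1s\,Var_s(r)\,ds\le\varepsilon^2/2.$$
We apply the entropy inequality $EZ\le KL+\log\bar Ee^Z$ [6, Chapter 4] to the two product laws:
$$\lambda\big(ET-\bar G(c)\big)\le\frac{N\varepsilon^2}2+\frac{\lambda^2}{8N}.$$
Optimizing over $\lambda$ gives $|ET-\bar G(c)|\le\varepsilon/2$. Since $EG_N=G(c)$, we obtain
$$|D_N|\le\varepsilon\quad\text{for every }N\ge1.\tag{2.6}$$
With (2.3), this proves (2.4).

If $\varepsilon=0$, then by (2.5), $F_n^*(x)$ is the conditional expectation of the empirical distribution function given $(A,N,S_I)$. This gives the variance bound. Under $A_2$, the term $(\alpha-1)\log t$ belongs to $\mathcal E_\nu$, and $u$ is within $Lh^\beta$ of its Taylor polynomial of degree $k$ at the midpoint of the cell. □

In particular, for $m\ge2$ the estimator is exactly unbiased for the uniform, truncated exponential and truncated normal laws used in [1].

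### 2.2. Bias and Variance Near the Endpoint

Let $g_0$ be the density on $]0,1[$ proportional to $(\nu+y)^{\alpha-1}$, and let $G_0$ be its distribution function. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(g_0)$, and let $\Pi$ be the orthogonal projection onto $\mathcal E_\nu$. Put
$$V(c)=\|\Pi1_c\|^2,\qquad\Gamma(c)=\langle1_c-\Pi1_c,\,y^\beta\rangle.$$
In the boundary cell, $g_0(y)=\alpha y^{\alpha-1}$, and we set
$$\ell=\log(e/c),\qquad\omega=c^\alpha\ell.$$
In the other cells we set $\ell=\omega=1$.

**Theorem 2.2.** *Assume $A_1$, $h\to0$ and $nh^\alpha\to\infty$, and put $a=e^{P(0)}/\alpha$. At $x=1-ch$, $0<c\le1$,*
$$Bias(F_n^*(x))=a\,h^{\alpha+\beta}\big(b\,\Gamma(c)+o(\omega)\big),\tag{2.7}$$
$$Var(F_n^*(x))=\frac{F(x)(1-F(x))}{n}\;\frac{V(c)}{c^\alpha}\,(1+o(1)).\tag{2.8}$$
*Here $V(c)<c^\alpha$ for $c<1$. Moreover $V(c)\asymp\omega^2$ and $\Gamma(c)=O(\omega)$ on $]0,1]$. Both expansions are uniform over $\ell\le\ell_n$, for any sequence such that*
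$$\ell_n\big(h^{\min(\beta,1)}+(nh^\alpha)^{-1/2}\big)\to0.$$

The proof uses two lemmas and a nonasymptotic proposition valid in every right cell. Let $\alpha\in[\alpha_1,\alpha_2]\subset\,]0,\infty[$. Until the end of Proposition 2.1, all constants depend only on $m,\alpha_1,\alpha_2$.

Put $d=m+1$ and $\phi(y)=(\phi_0(y),y,\dots,y^m)\in\mathbb R^d$, where
$$\phi_0(y)=\log y\quad(\nu=0),\qquad\phi_0(y)=\int_0^y\frac{v^m\,dv}{1+v/\nu}\quad(\nu\ge1).$$
The constant $1$ and the coordinates of $\phi$ form a basis of $\mathcal E_\nu$. Conditioning on $S_I$ is therefore the same as conditioning on $\sum\phi(Y_i)$. Consider the probability densities
$$g_\theta=g_0\exp(\theta\cdot\phi-\psi(\theta)),\qquad|\theta|\le\alpha_1/2.$$

For $\nu=0$ we have $g_\theta(y)\le Cy^{\alpha-1-|\theta|}$. For $\nu\ge1$, both $\phi$ and $g_\theta$ are bounded. They extend continuously to $1/\nu\in[0,1]$, and $1,\phi$ remain linearly independent at $1/\nu=0$. Hence, in all cases,
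$$E_\theta e^{\alpha_1|\phi|/4}\le C,\qquad\int_0^1 g_\theta^{1+\alpha_1/2}\le C.$$
By compactness, the eigenvalues of $\Sigma_\theta=\nabla^2\psi(\theta)$ lie in $[1/C,C]$.

Let $\mu_0=E_0\phi$. For $s$ close to $\mu_0$, the strictly convex function $\psi(\theta)-\theta\cdot s$ vanishes at $0$ and is positive on $|\theta|=\alpha_1/2$. So there is a constant $\kappa>0$ such that $E_\theta\phi=s$ has a unique solution $\theta(s)$ for each $s$ in
$$\mathcal B=\{s:|s-\mu_0|\le2\kappa\}.$$
By the inverse function theorem, the first two derivatives of $\theta(s)$ are bounded, and $|\theta(s)|\le C|s-\mu_0|$.

The first lemma is a conditional limit theorem of the type studied by Diaconis and Freedman [9]; see also Portnoy [21]. We prove the pointwise form that we need.

**Lemma 2.1.** *There is a constant $N_0$ such that the following holds for $N\ge N_0$ and $s\in\mathcal B$. If $U_1,\dots,U_N$ are independent and uniform on $]0,1[$, then a version of the conditional density of $U_1$ given $\sum\phi(U_i)=Ns$ is*
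$$g_{\theta(s)}(y)\Big(1+O\Big(\frac{1+|\phi(y)|^2}N\Big)\Big).$$

*Proof.* Let $\theta=\theta(s)$ and $\chi(\xi)=E_\theta e^{i\xi\cdot(\phi-s)}$. We first show that, for a constant $\gamma>0$,
$$|\chi(\xi)|\le(1+|\xi|^2)^{-\gamma}.\tag{2.9}$$

The derivative of $\xi\cdot\phi$ is $R(y)/y$ or $R(y)/(1+y/\nu)$, where $R$ is a polynomial of degree at most $m$. Linear independence and compactness give $\sup_{[0,1]}|R|\ge|\xi|/C$. Let $|\xi|\ge1$ and $\tau=|\xi|^{-1/(2d)}$. The Remez inequality [5] states that $\sup_{[0,1]}|R|\le(4/|E|)^m\sup_E|R|$ for $E\subset[0,1]$ of positive measure. Thus $\{|R|\le|\xi|^{1/2}\}$ has measure at most $C\tau$.

The complement of this set splits into at most $C$ intervals on which $(\xi\cdot\phi)'$ is monotone and has modulus at least $|\xi|^{1/2}/2$. Van der Corput's lemma [22, Chapter VIII] bounds $|\int e^{i\Phi}|$ by $3/\lambda$ on an interval where $\Phi'$ is monotone and $|\Phi'|\ge\lambda$. Consequently $|\int e^{i\xi\cdot\phi}dy|\le C\tau$ over every subinterval of $]0,1[$.

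Since $\log g_\theta\in\mathcal E_\nu$, each set $\{g_\theta>z\}$ is a union of at most $m+1$ intervals. Its measure is at most $Cz^{-1-\alpha_1/2}$. Integrating over $z$, we get
$$|\chi(\xi)|\le C\int_0^\infty\min(\tau,z^{-1-\alpha_1/2})\,dz\le C(\tau^{1/2}+\tau^{\alpha_1/4}).$$
This gives (2.9) for large $|\xi|$. For small $|\xi|$, the covariance and moment bounds give $|\chi(\xi)|\le1-|\xi|^2/C$. On the remaining annulus, $|\chi|$ is bounded away from $1$ by compactness, because $\xi\cdot\phi$ has no atoms. This proves (2.9), for $\gamma$ small enough.

For large $k$, it follows that $\sum_{i\le k}(\phi(Y_i)-s)$ has under $g_\theta$ the continuous density
$$\pi_k(z)=(2\pi)^{-d}\int\chi(\xi)^ke^{-i\xi\cdot z}d\xi.$$
The density of the sum under the uniform law differs from $\pi_k$ by an exponential tilt. The tilting factors cancel in the formula for the conditional density, which therefore equals
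$$g_\theta(y)\,\frac{\pi_{N-1}(-v)}{\pi_N(0)},\qquad v=\phi(y)-s.\tag{2.10}$$

Let $\chi_0(\xi)=\exp(-\xi^\top\Sigma_\theta\xi/2)$. After decreasing $\gamma$, it also satisfies (2.9). Since $|\chi-\chi_0|\le C|\xi|^3$, we have, for large $k$ and $0\le j\le4$,
$$|\chi^k-\chi_0^k|\le\frac{Ck|\xi|^3}{(1+|\xi|^2)^{\gamma(k-1)}},\qquad\int\frac{|\xi|^j\,d\xi}{(1+|\xi|^2)^{\gamma k}}\le Ck^{-(d+j)/2}.$$
Comparing $\chi^N$ with $\chi_0^N$ gives $\pi_N(0)\ge N^{-d/2}/C$ for large $N$. Because $\chi_0$ is even,
$$(2\pi)^d\big(\pi_{N-1}(-v)-\pi_N(0)\big)=\int\chi^{N-1}\big(e^{i\xi\cdot v}-i\xi\cdot v-\chi\big)d\xi+i\int\big(\chi^{N-1}-\chi_0^{N-1}\big)\,\xi\cdot v\,d\xi.$$
The bracket in the first integral is $O((1+|v|^2)|\xi|^2)$. Both integrals are thus $O((1+|v|^2)N^{-d/2-1})$, and the lemma follows from (2.10). □

For $s\in\mathcal B$, define
$$H(s)=\int_0^cg_{\theta(s)},\qquad w_s(y)=H(s)+\nabla H(s)\cdot(\phi(y)-s).$$
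Since $\nabla H(\mu_0)=\Sigma_0^{-1}Cov_0(1_c,\phi)$, we have $w_{\mu_0}=\Pi1_c$. For $j=0,1,2$,
$$|\nabla^jH(s)|\le C\int_0^c(1+|\phi|)^jg_{\theta(s)}\le C\omega\ell^{j-1}e^{C\ell|s-\mu_0|}.\tag{2.11}$$
This is immediate for $\nu\ge1$. For $\nu=0$, the substitution $y=cz$ bounds the integral by $Cc^{\alpha-|\theta(s)|}\ell^j$.

The gradient of $w_s$ in $s$ is $\nabla^2H(s)(\phi-s)$. Hence, for $s,s'$ in $\mathcal B'=\{s:|s-\mu_0|\le\kappa/\ell\}$,
$$|w_s|\le C\omega(1+|\phi|),\qquad|w_s-w_{s'}|\le C\omega\ell\,|s-s'|\,(1+|\phi|).\tag{2.12}$$

**Lemma 2.2.** *Let $Y_1,\dots,Y_N$ be independent with density $g$, where $|\log(g/g_0)|\le\delta$ and $\ell\delta$ is below a sufficiently small constant. Then $\mu=E\phi(Y_1)$ satisfies $|\mu-\mu_0|\le C\delta$ and lies in $\mathcal B'$. The remainder*
$$R_N=T_N-\frac1N\sum_{i=1}^Nw_\mu(Y_i)$$
*satisfies $ER_N^2\le C$ for all $N\ge1$, and $ER_N^2\le C(\omega\ell/N)^2$ for $N\ge\ell^2$.*

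*Proof.* The claims about $\mu$ follow from $|g/g_0-1|\le C\delta$. We shall use
$$e^{-\alpha_2\ell}\le\omega\le C.\tag{2.13}$$
With (2.12) and $0\le T_N\le1$, this gives $ER_N^4\le C$. That proves the first bound, and also the second when $\ell^2\le N<N_0$.

Let $N\ge\max(\ell^2,N_0)$ and $\Delta=N^{-1}\sum\phi(Y_i)-\mu$. As $|\phi(Y_1)|$ has a bounded exponential moment, Bernstein's inequality gives
$$\mathbb P(|\Delta|>z)\le Ce^{-Nz^2/C},\qquad0\le z\le\kappa.$$
On $\{|\Delta|\le\kappa\}$ we have $\mu+\Delta\in\mathcal B$. We compare $T_N$ with $H(\mu+\Delta)$ by Lemma 2.1, and then expand $H$ at $\mu$. By (2.11) and $\ell\le\sqrt N$,
$$|R_N|\le\frac{C\omega\ell}N\,e^{C\sqrt N|\Delta|}\,(1+N|\Delta|^2).$$
By the tail bound, this event contributes at most $C(\omega\ell/N)^2$ to $ER_N^2$. By the Cauchy–Schwarz inequality, its complement contributes at most $Ce^{-N/C}$. This is also $O((\omega\ell/N)^2)$, since $\omega\ge e^{-\alpha_2\sqrt N}$. □

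**Proposition 2.1.** *On a right cell, suppose that $g\propto g_0e^{\tilde P+r}$, where $\tilde P$ is a polynomial of degree at most $m$ and $|r|\le\varepsilon$. Put*
$$\delta=\max_{[0,1]}\tilde P-\min_{[0,1]}\tilde P+2\varepsilon,\qquad\eta=\ell\big(\delta+(np)^{-1/2}\big).$$
*There is a constant $\eta_0>0$ such that, if $\eta\le\eta_0$, then*
$$Bias(F_n^*(x))=p\big(\langle1_c-\Pi1_c,r\rangle+O(\varepsilon\omega\eta)\big).\tag{2.14}$$
*Under the same condition, in the boundary cell,*
$$Var(F_n^*(x))=\frac pn\big(V(c)+O(\omega^2(\eta+p))\big),\tag{2.15}$$
*and in the other cells,*
$$Var(F_n^*(x))=\frac{F(x)(1-F(x))}n-\frac pn\big(\|1_c-\Pi1_c\|^2+O(\eta)\big).\tag{2.16}$$

*Proof.* Put $M=np$. For small $\eta_0$ we have $M\ge2\ell^2$. Chernoff's bound and (2.13) give
$$\mathbb P(N<M/2)\le e^{-M/8}\le C\omega^2/M^2.\tag{2.17}$$

We begin with the bias. The density $\bar g\propto g_0e^{\tilde P}$ equals $g_\theta$ for some $|\theta|\le C\delta$. Lemma 2.2 applies to both $g$ and $\bar g$. Denote the mean and the remainder for $\bar g$ by $\bar\mu$ and $\bar R_N$. Then $H(\bar\mu)=\bar G(c)$, and so $\bar E\bar R_N=0$ by (2.5). Write $g=\bar g(1+\rho)$, so that
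$$\rho=r-\bar Er+O(\varepsilon^2),\qquad|\mu-\bar\mu|\le C\varepsilon.$$
Let $D=\int(1_c-w_{\bar\mu})g$, and fix $N\ge\ell^2$. We estimate $D_N-D$ in two ways.

If $N\varepsilon^2\ge1$, we use $ET_N=H(\mu)+ER_N$ and (2.11):
$$|D_N-D|\le|H(\mu)-H(\bar\mu)-\nabla H(\bar\mu)\cdot(\mu-\bar\mu)|+\frac{C\omega\ell}N\le C\omega\ell\varepsilon^2.$$

If $N\varepsilon^2<1$, we use the likelihood ratio $\mathcal L=\prod(1+\rho(Y_i))$. It satisfies
$$\bar E(\mathcal L-1)^2=(1+\bar E\rho^2)^N-1\le CN\varepsilon^2.$$
Therefore
$$|D_N-D|=|E\bar R_N|=\big|\bar E\big(\bar R_N(\mathcal L-1)\big)\big|\le C\omega\ell\varepsilon/\sqrt N.$$

In both cases, $|D_N-D|\le C\varepsilon\omega\eta$ when $N\ge M/2$.

Under $\bar g$, the function $1_c-w_{\bar\mu}$ has mean zero and $L^1$ norm $O(\omega)$. Hence
$$D=\bar E\big((1_c-w_{\bar\mu})r\big)+O(\omega\varepsilon^2)=\langle1_c-\Pi1_c,r\rangle+O(\varepsilon\omega\ell\delta),$$
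where the last step uses (2.12) and $|\bar g/g_0-1|\le C\delta$.

For $1\le N<M/2$, (2.6) gives $|D_N-D|\le C\varepsilon$. By (2.17), these values of $N$ contribute $O(M\varepsilon\omega\eta)$ to $E(N|D_N-D|)$. Now (2.14) follows from (2.3).

We turn to the variance. Let $W$ equal $1$ to the right of $I$, $w_\mu$ on $I$ (in the coordinate $y$), and $0$ to the left of $I$. Then
$$n(1-F_n^*(x))=\sum_{i=1}^nW(X_i)+Z,\qquad\sum_{i=1}^nW(X_i)=A+\sum_{i=1}^Nw_\mu(Y_i),$$
where $Z=NR_N$, and $Z=0$ if $N=0$. Lemma 2.2 and (2.17) give $EZ^2\le C\omega^2\ell^2$. By (2.12), the variance of $\sum_{i\le N}w_\mu(Y_i)$ is at most $M\int w_\mu^2g\le CM\omega^2$.

In the boundary cell, $A=0$. In the other cells, $\omega=\ell=1$. There, given the observations in $I$, the count $A$ is binomial with $n-N$ trials and a fixed success probability. So $|Cov(A,Z)|\le|Cov(N,Z)|\le C\sqrt M$. In every cell, we obtain
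$$Var(F_n^*(x))=\frac1nVar\,W(X_1)+O\Big(\frac pn\,\omega^2\eta\Big).$$

Let $q=EA/n$. Then $1-F(x)=q+pG(c)$, and
$$Var\,W(X_1)=q+p\int w_\mu^2g-(q+pH(\mu))^2.$$
By (2.12), $\int w_\mu^2g=V(c)+O(\omega^2\ell\delta)$. In the boundary cell, $q=0$ and $H(\mu)=O(\omega)$, which gives (2.15). In the other cells, $H(\mu)$ and $G(c)$ both equal $G_0(c)+O(\delta)$, and $G_0(c)-V(c)=\|1_c-\Pi1_c\|^2$. This gives (2.16). □

*Proof of Theorem 2.2.* For $c<1$, $1_c$ does not belong to $\mathcal E_0$, so $V(c)<\|1_c\|^2=c^\alpha$. The bounds $V(c)\le C\omega^2$ and $|\Gamma(c)|\le C\omega$ follow from (2.12). Under $g_0$, the variable $-\alpha\log Y$ is standard exponential. Projecting on the smaller space spanned by $1$ and $\log y$ gives
$$V(c)\ge c^{2\alpha}(1+\alpha^2\log^2c)\ge\omega^2/C.$$

We apply Proposition 2.1 with $\tilde P(y)=P(hy)$. By $A_1$, uniformly in $y$ and $c$,
$$r(y)=bh^\beta y^\beta+o(h^\beta),\qquad p\sim ah^\alpha,\qquad F(x)(1-F(x))\sim a(ch)^\alpha.$$
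Also $\varepsilon=O(h^\beta)$ and $\delta=O(h^{\min(\beta,1)})$, so $\eta\to0$ uniformly over $\ell\le\ell_n$. Since $\int|1_c-\Pi1_c|g_0\le C\omega$, (2.14) gives (2.7). Finally, (2.15) gives (2.8). □

**Corollary 2.1.** *Let $F$ be $k\ge2$ times continuously differentiable in a left neighborhood of $1$, with $f(1)\ne0$, and let $m\ge k-1$. If $h\to0$ and $nh\to\infty$, then at $x=1-ch$, for fixed $0<c<1$,*
$$Bias(F_n^*(x))=o(h^k),\qquad Var(F_n^*(x))=\frac{F(x)(1-F(x))}n-\frac hnf(1)\big(c-V(c)\big)+o\Big(\frac hn\Big),$$
*where $c-V(c)>0$.*

*Proof.* Assumption $A_1$ holds with $\alpha=1$, $\beta=k-1$ and $b=0$. □

**Remark 2.2.** The case $k=2$ is the setting of (1.2). If we use cells of width $\lambda h$, for fixed $\lambda\geq1$, the bias at the same point is still $o(h^2)$. The whole variance becomes asymptotic to $(h/n)f(1)\lambda V(c/\lambda)$, and $\lambda V(c/\lambda)\to0$ as $\lambda\to\infty$. So the $h^2$ term of the bias disappears, while the coefficient of $h/n$ in the variance can be made smaller than any given positive number.

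**Remark 2.3.** Under $A_1$, the orders of the squared bias and the variance are balanced by $h\asymp n^{-1/(\alpha+2\beta)}$. The mean squared error at $1-ch$ is then $O(c^\alpha\ell^2)$ times that of the empirical distribution function. For $c=n^{-\gamma}$ with $\gamma>0$, this is a gain of a power of $n$.

### 2.3. Optimality of the Orders

Fix $0<\alpha_1<\alpha_2$, $L>0$ and $0<\beta\le m+1$. Let $\mathcal F$ be the set of densities that satisfy the conditions of $A_2$ on all of $]0,1]$, for some $\alpha\in[\alpha_1,\alpha_2]$. Let $x=1-ch$ with $0<c\le1$, and recall that $p=1-F(1-h)$. For an estimator $\tilde F(x)$, put
$$\mathcal R(\tilde F)=\sup_{f\in\mathcal F}\frac{|Bias(\tilde F(x))|}{(1-F(x))\,\ell\,h^\beta}+\sup_{f\in\mathcal F}\frac{\sqrt{np\,Var(\tilde F(x))}}{(1-F(x))\,\ell}.$$
The next theorem shows that the two terms cannot both tend to zero. The proof follows the information approach to bias–variance bounds of Low [17] and of Derumigny and Schmidt-Hieber [8]. The exponent is perturbed in the manner of Hall and Welsh [11].

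**Theorem 2.3.** *There are constants $C,\eta_1>0$, depending only on $m,\alpha_1,\alpha_2,\beta,L$, with the following property. If*
$$\ell\big(h^{\min(\beta,1)}+(nh^{\alpha_2})^{-1/2}\big)\le\eta_1,$$
*then $\mathcal R(F_n^*)\le C$, and $\mathcal R(\tilde F)\ge1/C$ for every estimator $\tilde F$.*

*Proof.* On $\mathcal F$, the oscillation of $u$ is at most $L$. So $p\asymp h^\alpha$ and $1-F(x)\asymp pc^\alpha$. Taylor's formula gives $\varepsilon\le Lh^\beta$ and $\delta\le Ch^{\min(\beta,1)}$ in Proposition 2.1. The upper bound follows from (2.14) and (2.15).

For the lower bound, take $\alpha=\alpha_1$. Fix a smooth function $\Lambda\ge0$ on $]0,\infty[$ that equals $\log(e/y)$ for $y\le1$ and vanishes for $y\ge2$. Consider the densities
$$f_s(1-t)=z_s^{-1}\alpha t^{\alpha-1}e^{-s\Lambda(t/h)},\qquad0\le s\le s_1=\sigma h^\beta,$$
where $\sigma\le1$. They have the form (2.1), with exponent $\alpha+s$ and $u(t)=\text{const}-s\Phi(t/h)$, where $\Phi(y)=\Lambda(y)+\log y$.

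For each $j\ge1$, $|\Phi^{(j)}(y)|\le C_j/(1+y)$. Hence
$$|\Phi^{(k)}(y)-\Phi^{(k)}(y')|\le C\log(1+|y-y'|)\le C|y-y'|^{\beta-k}.$$
It follows that $f_s\in\mathcal F$ if the constant $\sigma$ is small enough.

For small $\eta_1$ we have $1/2\le z_s\le1$ and $s\ell\le1$. Thus $p\asymp h^\alpha$ along the path, and
$$\tau(s):=1-F_s(x)=\frac{\alpha\,(ch)^\alpha e^{-s\ell}}{z_s(\alpha+s)}\asymp(ch)^\alpha.$$
The variable $\Lambda_1=\Lambda((1-X_1)/h)$ has first and second moments $O(h^\alpha)$, and $\Lambda_1\ge\ell$ on $\{X_1>x\}$. The Fisher information of the sample is therefore at most $Cnh^\alpha$, and
$$-\frac{\tau'(s)}{\tau(s)}=E_s(\Lambda_1\mid X_1>x)-E_s\Lambda_1\ge\frac\ell2.$$

Suppose that $\mathcal R=\mathcal R(\tilde F)$ is finite. The Cramér–Rao inequality in this exponential family gives
$$\Big|\frac d{ds}E_s\tilde F(x)\Big|\le C\mathcal R\,(ch)^\alpha\ell,\qquad0<s<s_1.$$
Between $s_1/3$ and $2s_1/3$, the change in $F_s(x)$ is at most the change in $E_s\tilde F(x)$ plus the two absolute biases. So
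$$s_1(ch)^\alpha\ell\le C\mathcal R\,(s_1+h^\beta)(ch)^\alpha\ell.$$
Since $s_1=\sigma h^\beta$, this proves the lower bound. □

## 3. COMPARISON STUDY

### 3.1. Linear Estimators

We call an estimator *linear* if
$$\tilde F_n(x)=\frac1n\sum_{i=1}^nW_n(x,X_i)$$
with a nonrandom measurable $W_n$. When their tuning parameters are nonrandom, this covers (1.1), both estimators of [1], boundary kernels of every order, fixed transformations, Bernstein polynomials and asymmetric kernels.

Part (i) below shows that a proper linear estimator with an integrated variance gain of order $h/n$ cannot have uniform bias $o(h^2)$. It is a version of Korovkin's argument for positive operators [15]. Part (ii) shows that linear estimators, proper or not, cannot handle a wide range of exponents.

**Theorem 3.1.** *Let $\tilde F_n$ be linear.*

*(i) Suppose that each $W_n(\cdot,z)$ is the distribution function of a law on $[0,1]$. Suppose also that $\sup_{0\le x\le1}|Bias(\tilde F_n(x))|\le B$ under both $f(x)=1$ and $f(x)=2x$. Then, under $f=1$,*
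$$\int_0^1\big(x(1-x)-n\,Var(\tilde F_n(x))\big)dx\le B+\sqrt{2B}.$$

*(ii) Let $\alpha_2>2\alpha_1>0$ and $x_n=1-s_n$, where $0<s_n\to0$. Suppose that, under $F(x)=1-(1-x)^\alpha$, for every $\alpha\in\,]\alpha_1,\alpha_2[$,*
$$Bias(\tilde F_n(x_n))=o(s_n^\alpha),\qquad Var(\tilde F_n(x_n))=O(s_n^\alpha/n).$$
*Then, for every such $\alpha$,*
$$\liminf_{n\to\infty}\frac{n\,Var(\tilde F_n(x_n))}{F(x_n)(1-F(x_n))}\ge1.$$

*Proof.* (i) Let $X$ be uniform, and let $Z$ have conditional distribution function $W=W_n(\cdot,X)$. Integrating the two bias bounds gives $|EZ^2-EX^2|\le B$ and $|2E(XZ)-2EX^2|\le B$. Hence $E(Z-X)^2\le2B$.

With $v(x)=EW(x)$, we have
$$n\,Var(\tilde F_n(x))=v(1-v)-E\big(W(1-W)\big),\qquad|v(1-v)-x(1-x)|\le B.$$
It remains to note that
$$E\int_0^1W(1-W)\,dx\le E\int_0^1|W(x)-1_{\{X\le x\}}|\,dx=E|Z-X|\le\sqrt{2B}.$$

(ii) Put $v_n(y)=1-W_n(x_n,1-s_ny)$ for $0<y<1/s_n$, and $v_n(y)=0$ for larger $y$. For each $\alpha\in\,]\alpha_1,\alpha_2[$, the assumptions give
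$$\int_0^\infty v_ny^{\alpha-1}dy\to\frac1\alpha,\qquad\alpha\int_0^\infty v_n^2y^{\alpha-1}dy=\frac{n\,Var(\tilde F_n(x_n))}{s_n^\alpha}+o(1)=O(1).\tag{3.1}$$
Fix $\alpha$, and choose $a_1<\alpha<a_2$ in $]\alpha_1,\alpha_2[$ with $a_2>2a_1$. The sequence $v_n$ is bounded in $L^2((y^{a_1-1}+y^{a_2-1})dy)$. Take a subsequence that realizes the lower limit and converges weakly to some $v$.

By the Cauchy–Schwarz inequality, $v\mapsto\int v\,y^{z-1}dy$ is a bounded functional on this space when $a_1/2<\mathrm{Re}\,z<a_2/2$. The Mellin transform of $v$ is analytic in this strip. By (3.1), it equals $1/z$ on the real interval $]a_1,a_2/2[$, and hence throughout the strip. Uniqueness of the Mellin transform gives $v=1_{]0,1]}$ almost everywhere. By weak lower semicontinuity,
$$\liminf\ \alpha\int_0^\infty v_n^2y^{\alpha-1}dy\ge\alpha\int_0^1y^{\alpha-1}dy=1.$$
With (3.1), this proves (ii). □

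### 3.2. Comparison with the Proposed Estimator

Neither restriction applies to $F_n^*$. For the two densities in (i), Theorem 2.1 gives a uniform bias $O(h^{m+2})$. Under $f=1$, the variance nowhere exceeds $x(1-x)/n$. By compactness, $\|1_c-\Pi1_c\|^2\ge1/C$ for $1/3\le c\le2/3$. So (2.16) gives an integrated variance gain of at least $h/(Cn)$ when $nh$ is large.

In (ii), take $s_n=ch$ with fixed $0<c<1$, $h\to0$ and $nh^{\alpha_2}\to\infty$. Then $F_n^*(x_n)$ is exactly unbiased for every $\alpha$ in the interval, and its variance ratio tends to $V(c)/c^\alpha<1$.

For $\alpha=1$, the functions $1$, $1+\log y$ and $\sqrt{48}\,\big(y-\tfrac12-\tfrac14(1+\log y)\big)$ are orthonormal. This gives the ratios in Table 1, which are computed from the formulas and not by simulation.

**Table 1.** Limiting ratio of $Var(F_n^*(1-ch))$ to the empirical variance, for $\alpha=1$.

| $m$ | $V(c)/c$ | $c=0.5$ | $c=0.1$ | $c=0.01$ | $c=0.001$ |
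|---|---|---|---|---|---|
| 0 | $c\,(1+\log^2c)$ | 0.740 | 0.630 | 0.222 | 0.049 |
| 1 | $c\,\big(1+\log^2c+3(2-2c+\log c)^2\big)$ | 0.881 | 0.706 | 0.429 | 0.121 |

## 4. CONCLUSIONS

Conditioning on local moments gives a proper estimator of $F$. When the density is an unknown power of $1-x$ times a positive factor of smoothness $\beta\le m+1$, its boundary bias is $O(h^{\alpha+\beta})$ for every sample size. Its variance at $1-ch$, $0<c<1$, is asymptotically below the empirical variance when $h\to0$ and $nh^\alpha\to\infty$. Over $\mathcal F$, the two orders are jointly optimal, including their logarithmic dependence on $c$.

We do not claim that the constants are optimal. The endpoints are assumed known and the bandwidth nonrandom. The estimate may have jumps in cells with very few observations, and it equals the empirical distribution function at the cell edges.
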